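# A Short Proof of the DFWLayer Convergence Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The Differentiable Frank-Wolfe Layer (DFWLayer) of Liu, Liu, Wang and Zhao replaces the Frank-Wolfe vertex of an $\ell_1$ ball by a softmax average. Their main theorem bounds the suboptimality after $k$ steps by a softmax error plus $5LM^2/(2k+4)$. This paper gives a short, self-contained proof with the smaller term $2LM^2/(k+3)$. It evaluates the smoothness inequality only at the step actually taken, and needs no second trajectory, comparison step sizes or guessed rate. The result covers every $k\ge1$ at a fixed temperature, which is the setting of the original argument. Under annealing, we show that the printed inequality can fail but holds for all large $k$.

## 1 Introduction & Related Work

Unrolling the method of Frank and Wolfe (1956) inside a neural network requires a differentiable substitute for its choice of vertex. Liu et al. (2023) use a softmax and bound the resulting suboptimality in their Theorem 2.1. Their argument expands the softmax and exact trajectories, estimates the difference, and quotes the classical rate for the exact one. It treats the step size and the softmax error as constants. It also bounds the squared norm of a sum by the sum of the squared norms, which is not valid in general.

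Our proof rests on one observation. Let $u$ be the part of the gap that exceeds the softmax error. A step of size $\gamma$ leaves an excess of at most $(1-\gamma/2)u$, and also of at most $\gamma LM^2$. When these two bounds are combined, $\gamma$ cancels, and $1/u$ grows by at least $1/(2LM^2)$ per step.

Among earlier results, the closest is that of Freund and Grigas (2016, Section 5), who obtain accuracy $O(\delta+1/k)$ for a linear oracle with error $\delta$ by means of auxiliary weight sequences; see also Hu (2026). Two shorter routes to Frank-Wolfe rates are standard:

- The first shows that the short step minimizes a quadratic model, compares it with the schedule $2/(k+2)$, and verifies a proposed rate by induction (Jaggi, 2013; Braun et al., 2022, Theorems 2.2 and 2.6; Richtárik and Tovmasyan, 2026, Theorem 8). Applied to the excess $u$, it is the simplest earlier argument we know.
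- The second derives separate progress bounds for full and partial steps and solves the resulting nonlinear recurrence, usually by summing reciprocals (Levitin and Polyak, 1966; for a recent use, Pokutta, 2026, proof of Theorem 3.5).

We borrow the summation of reciprocals and the progress inequality (4) below (Braun et al., 2022, Lemma 1.5). Our contribution is the pairing of the two linear bounds. It removes the model minimization, the schedule and the proposed rate from the first route, and the two-branch recurrence from the second. Those routes are already short, so the saving over them is modest, and the rate itself is not new. They also assume steps in $[0,1]$, whereas DFWLayer can take negative steps. Our proof covers the step rule as printed.

## 2 Methodology

Let $f:\mathbb R^n\to\mathbb R$ be convex and $L$-smooth, with $L>0$. Let $\mathcal C=\{x:\|w\circ x\|_1\le t\}$, where $t>0$ and all $w_i>0$, and let $M$ be its Euclidean diameter. Fix a minimizer $x^*$ of $f$ on $\mathcal C$ and put $h(x)=f(x)-f(x^*)$.

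DFWLayer starts at $\hat x_0\in\mathcal C$. At step $j$ it forms a softmax average $\hat s_j\in\mathcal C$ of vertices at temperature $\tau_j$ (Appendix A.1). With

$$G_j=\langle\nabla f(\hat x_j),\hat x_j-\hat s_j\rangle,\qquad D_j=L\|\hat x_j-\hat s_j\|^2,$$

it sets

$$\gamma_j=\min\{G_j/D_j,\,1\},\qquad \hat x_{j+1}=(1-\gamma_j)\hat x_j+\gamma_j\hat s_j .$$

If $D_j=0$ the point does not move, and we put $\gamma_j=1$. Assumption A.1, taken from Liu et al., bounds the discrepancy between softmax and hardmax by $\delta(\tau)$. Their printed conclusion is

$$h(\hat x_k)\le\delta(\tau_k)+\frac{5LM^2}{2k+4}.\tag{1}$$

**Theorem 2.1.** *Under Assumption A.1, let $k\ge1$ and $\delta=\max_{j<k}\delta(\tau_j)$. Then*

$$h(\hat x_k)\le\delta+\frac{2LM^2}{k+3}.$$

*In particular, at a fixed temperature, (1) holds for every $k\ge1$.*

The proof is in Appendix A.2. Theorem 2.1 does not assert (1) at $k=0$ or for a varying temperature, because (1) is false in both situations (Section 3). The following supplement gives two forms of (1) that survive annealing.

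**Proposition 2.2.**

*(a) Under Assumption A.1, suppose that $\delta(\tau_j)$ is nonincreasing in $j$. If $k\ge1$ and $\hat x_{\lfloor k/5\rfloor}\in\mathcal C$, then (1) holds with $\delta(\tau_{\lfloor k/5\rfloor})$ in place of $\delta(\tau_k)$.*

*(b) For the schedule $\tau_j=2^{-\lfloor j/T\rfloor}$ of Liu et al., we have $h(\hat x_k)\le 5LM^2/(2k+4)$ for all sufficiently large $k$. This needs neither Assumption A.1 nor feasibility of the iterates.*

## 3 Counterexamples

The iterate $\hat x_k$ is computed before $\tau_k$ is used, so lowering $\tau_k$ cannot improve it. Table 1 shows the resulting failure of (1) for a quadratic in two variables, along with the failure at $k=0$. The calculations are in Appendix A.3.

*Table 1: The two sides of (1) in Example A.4, with $L=1/10$ and $T=30$.*

| $k$ | $h(\hat x_k)$ | Right side of (1) |
|---|---|---|
| 0 | 1.000 | 0.769 |
| 30 | 0.269 | 0.150 |

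## 4 Conclusions

The DFWLayer bound follows because the step size both contracts the current excess gap and bounds the next one. This proves the fixed-temperature theorem with a better constant and without appeal to any convergence result. One limitation belongs to the algorithm: once the gap is below the softmax error, a negative step can leave $\mathcal C$. Replacing negative steps by zero keeps all iterates feasible and preserves Theorem 2.1.

## A Appendix

### A.1 Algorithm Details

At step $j$, write $g=\nabla f(\hat x_j)$ and define scores and weights by

$$r_i=\frac{t}{w_i}|g_i|,\qquad \pi_i=\frac{e^{r_i/\tau_j}}{\sum_l e^{r_l/\tau_j}}.$$

The distribution $\hat p_j$ gives mass $\pi_i$ to the vertex $-\operatorname{sign}(g_i)(t/w_i)e_i$, and $\hat s_j$ is its mean. We take $\operatorname{sign}(0)=1$, so that $\hat p_j$ is supported on vertices.

### A.2 Theoretical Results

**Assumption A.1** (Liu et al.). *For every $j$, the softmax distribution $\hat p_j$ and the hardmax distribution $p_j$ satisfy*

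$$\sup_{\psi\in\Psi}\big(\mathbb E_{\hat p_j}\psi-\mathbb E_{p_j}\psi\big)\le\delta(\tau_j).$$

Liu et al. leave the class $\Psi$ unspecified, but their proof tests against *gradient forms* $s\mapsto\langle\nabla f(x),s\rangle$ with $x\in\mathcal C$. We take $\Psi$ to contain these forms. We take $p_j$ to be the hardmax of the scores that define $\hat p_j$, that is, the point mass at a vertex minimizing $\langle\nabla f(\hat x_j),\cdot\rangle$. Their proof instead places $p_j$ on a separate exact trajectory; Remark A.2 treats that reading.

We use only one consequence of the assumption: if $\hat x_j\in\mathcal C$, then

$$\langle\nabla f(\hat x_j),\hat s_j\rangle\le\min_{s\in\mathcal C}\langle\nabla f(\hat x_j),s\rangle+\delta(\tau_j).\tag{2}$$

**Proof of Theorem 2.1.** Put $u_j=h(\hat x_j)-\delta$. The step rule says that $\gamma_jD_j\le G_j$, with equality unless $\gamma_j=1$. Thus

$$0\le\gamma_j^2D_j\le\gamma_jG_j,\qquad (1-\gamma_j)G_j=(1-\gamma_j)\gamma_jD_j,\tag{3}$$

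and smoothness gives

$$u_{j+1}\le u_j-\gamma_jG_j+\tfrac12\gamma_j^2D_j\le u_j-\tfrac12\gamma_jG_j\le u_j.\tag{4}$$

We may assume $u_k>0$, so that $u_0,\dots,u_k$ are all positive. If $j<k$ and $\hat x_j\in\mathcal C$, then convexity and (2) give

$$0<u_j\le\langle\nabla f(\hat x_j),\hat x_j-x^*\rangle-\delta\le G_j,$$

so $\gamma_j\in(0,1]$ and $\hat x_{j+1}\in\mathcal C$. Since $\hat x_0\in\mathcal C$, this applies to every $j<k$, and $D_j\le LM^2$.

Now use $u_j\le G_j$ in (4), once to eliminate $G_j$ and once to eliminate $u_j$:

$$u_{j+1}\le\big(1-\tfrac{\gamma_j}2\big)u_j,\qquad u_{j+1}\le(1-\gamma_j)G_j+\tfrac12\gamma_j^2D_j\overset{(3)}{=}\gamma_j\big(1-\tfrac{\gamma_j}2\big)D_j.$$

The second bound gives $u_1\le LM^2/2$ and $u_{j+1}\le\gamma_jLM^2$. Hence

$$\frac1{u_{j+1}}=\frac{1-\gamma_j/2}{u_{j+1}}+\frac{\gamma_j/2}{u_{j+1}}\ge\frac1{u_j}+\frac1{2LM^2}.$$

Summing over $1\le j<k$ yields $1/u_k\ge(k+3)/(2LM^2)$. ∎

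If negative steps are replaced by zero, (4) still holds, and the rest of the proof meets only positive steps. Nothing below is needed for Theorem 2.1.

**Remark A.2 (the other reading of $p_j$).** Suppose that $p_j$ is the point mass at an arbitrary vertex $v=\pm(t/w_l)e_l$, such as the one chosen by an exact Frank-Wolfe run. Let $\Psi$ contain every linear form whose maximum on $\mathcal C$ equals that of some gradient form. Then (2), and with it Theorem 2.1, still holds.

Indeed, put $R=\max_i r_i=\max_{s\in\mathcal C}\langle g,s\rangle$. The error in (2) is

$$\langle g,\hat s_j\rangle-\min_{s\in\mathcal C}\langle g,s\rangle=R-\sum_i\pi_ir_i.$$

Testing with $\psi(s)=-Rs_l/v_l$ gives

$$\delta(\tau_j)\ge R(1-\pi_l)\ge R\big(1-\max_i\pi_i\big)\ge R-\sum_i\pi_ir_i,$$

since the scores are nonnegative and the largest score has the largest weight. Example A.5 shows that, under this reading, gradient forms alone do not imply (1).

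**Remark A.3 (an explicit error).** At any point $\hat x_j\in\mathbb R^n$, inequality (2) holds with error $\tau_j\log n$, without any assumption. This is the standard entropy-smoothing estimate (cf. Nesterov, 2005). From $\pi_i\le e^{(r_i-R)/\tau_j}$ we get

$$\sum_i\pi_i(R-r_i)\le\tau_j\sum_i\pi_i\log(1/\pi_i)\le\tau_j\log n.$$

**Proof of Proposition 2.2.** (a) Apply Theorem 2.1 to the run starting at $m=\lfloor k/5\rfloor$, and note that $k-m+3\ge(4k+8)/5$.

(b) Write $h_j=h(\hat x_j)$, $\varepsilon_j=\tau_j\log n$, $\rho_j=\operatorname{dist}(\hat x_j,\mathcal C)$ and $\gamma_j^+=\max\{\gamma_j,0\}$. By (4) the sequence $h_j$ is nonincreasing, so we may assume it stays positive. Convexity and Remark A.3 give $h_j\le G_j+\varepsilon_j$. Also $D_j\le L(M+\rho_j)^2$.

If $\gamma_j\ge0$, then $\rho_{j+1}\le(1-\gamma_j)\rho_j$. If $\gamma_j<0$, then $G_j<0$, and (3) and (4) give

$$\tfrac L2\|\hat x_{j+1}-\hat x_j\|^2\le h_j-h_{j+1}\le\varepsilon_j.$$

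In both cases

$$\rho_{j+1}\le(1-\gamma_j^+)\rho_j+\sqrt{2\varepsilon_j/L}.$$

The last term is summable, so $\rho_j$ converges and $\sum_j\gamma_j^+\rho_j<\infty$.

Suppose that $\lim\rho_j>0$. Then $\sum_j\gamma_j^+<\infty$, so for large $j$ we have $\gamma_j<1$ and $h_j\le\gamma_j^+D_j+\varepsilon_j$. Since $D_j$ is bounded, $h_j$ is summable. Being nonincreasing, it satisfies $h_k=o(1/k)$.

Suppose instead that $\rho_j\to0$. The proof of Theorem 2.1 used feasibility only to obtain (2) and to bound $D_j$. Run it from $m=\lfloor k/10\rfloor$, with $\delta=\varepsilon_m$ and with $M+\sup_{j\ge m}\rho_j$ in place of $M$. This gives

$$h_k\le\varepsilon_m+\big(\tfrac{20}9+o(1)\big)\frac{LM^2}{k}.$$

The claim follows because $\varepsilon_m=o(1/k)$ and $20/9<5/2$. ∎

### A.3 Counterexample Details

**Example A.4 (annealing, $k=0$, and negative steps).** Take $t=1$ and $w=(1,1)$, so that $M=2$. For $0<L\le1/2$, let

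$$f(a,b)=-2a-b+\tfrac L4(a+b-1)^2,\qquad \hat x_0=e_2,\qquad\tau_j=2^{-\lfloor j/T\rfloor}.$$

The minimizer on $\mathcal C$ is $e_1$. At a point $(1-b,b)$ the gradient is $(-2,-1)$, the gap is $b$, and the softmax average is $(1-\beta,\beta)$, where $\beta=\beta(\tau)=1/(1+e^{1/\tau})$. Thus $G=b-\beta$ and $D=2L(b-\beta)^2$, and the step is $1$ whenever $\beta\le b\le1$. It follows that

$$h(\hat x_k)=\beta(\tau_{k-1})\qquad(k\ge1).$$

Under either reading, $p_j$ is the point mass at $e_1$. Every gradient form satisfies $\psi(e_2)-\psi(e_1)=1$, so Assumption A.1 holds for these forms with $\delta=\beta$. For $L=1/10$ and $T=30$, inequality (1) would say that $1\le\beta(1)+1/2$ at $k=0$, and that $\beta(1)\le\beta(1/2)+1/32$ at $k=30$. Both statements are false.

Enlarging $\Psi$ does not help. If $\psi(e_2)-\psi(e_1)\le B$ on $\Psi$ for a constant $B>0$, then $\delta=B\beta$ is admissible. Since $\beta(2\tau)/\beta(\tau)\to\infty$ as $\tau\to0$, inequality (1) fails at a sufficiently late halving of the temperature once $L$ is small enough.

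Finally, starting from $\hat x_0=e_1$ gives a negative step and $\hat x_1=e_1+(e_1-e_2)/(2L)\notin\mathcal C$.

**Example A.5 (targets on the exact trajectory).** Take $t=1$, $w=(1,1/512)$, $f(a,b)=\frac12(1-a)^2$, $L=1$ and $\hat x_0=0$. Fix the temperature by $e^{1/\tau}=1024$. Then

$$\hat s_0=\tfrac{1024}{1025}\big(1,-\tfrac12\big),\qquad \hat x_1=\big(\tfrac45,-\tfrac25\big).$$

At $\hat x_1$ the first softmax weight is $4/5$, so $G_1=0$. The iteration therefore stays there, with gap $1/50$.

The exact method moves from $0$ to $e_1$, where the gradient vanishes. Let it select $-e_1$ from then on, in line with our sign convention. The gradient forms are $s\mapsto-cs_1$ with $0\le c\le2$. Against the exact method's vertices, their discrepancy is $2/1025$ at $j=0$ and $0$ afterwards. So $\delta(\tau)=2/1025<1/50$ is admissible, and (1) fails for large $k$.
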